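# On the Undecidability of Iterated Rational Closure in Description Logics of Typicality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rational closure of the ABox, defined by Giordano, Gliozzi, Olivetti and Pozzato for $\mathcal{ALC}$ with a typicality operator, can be extended to unnamed individuals. We ask that, once the named individuals are as typical as possible, conclusions should not change when the witnesses of all entailed existential restrictions of the knowledge base are named simultaneously. This requirement can be met by iterating the original construction. We show that every closure which meets it, respects classical consequence, and reasons by cases on minimal rank assignments is undecidable. This holds already in $\mathcal{EL}^\bot$ with one role, one defeasible inclusion, one assertion, and two existential restrictions that call for witnesses. If universal restrictions may occur on right-hand sides, it holds for a fixed Horn TBox, however competing rank assignments are treated. In contrast, the iterated closure is decidable in $\mathcal{ALC}$ when only one restriction calls for witnesses, and for $\mathcal{EL}^\bot$ knowledge bases and queries when rank assignments never compete.

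## 1 Introduction

Nonmonotonic extensions of Description Logics (DLs) let an individual inherit the typical properties of its classes unless something is known to the contrary. If typical birds fly and Ann owns the bird Tweety, we presume that Ann owns something that flies. DLs can also speak of individuals without naming them. We may know only that Ann owns *some* bird, and we would expect the same presumption.

A well-established basis for such reasoning is Lehmann and Magidor's rational closure [3], which was carried over to DLs in [4, 1, 2, 5]. Giordano, Gliozzi, Olivetti and Pozzato [1] define it for the ABox by assigning minimal ranks to the individual constants and keeping what follows from every minimal assignment. Their closure can be decided in ExpTime, like $\mathcal{ALC}$ itself. It draws the first conclusion about Ann but not the second, a weakness known as *quantification neglect* [9].

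There is an obvious remedy: name the bird and apply the construction again. Casini and Straccia [4] do name the witnesses of existential restrictions, but they assume an unfoldable TBox, so that finitely many names suffice. With a general TBox the naming never ends. Since the new names form trees, one might expect blocking or tree automata to give a decision procedure.

In this paper we show that there is none, and that the obstacle is shared by all closures satisfying three postulates. The first says that classical consequence is respected. The second is the reasoning by cases on minimal rank assignments used in [1]. The third says that, after the ranks of the named individuals have been settled, naming all pending witnesses changes no conclusion. The closure of [1] is the least operator satisfying the first two. Its iteration is the least operator satisfying all three.

More precisely, we prove that no decidable operator satisfies the three postulates, even on $\mathcal{EL}^\bot$ knowledge bases whose only defeasible inclusion is $\mathbf T(\top)\sqsubseteq N$ (Theorem 4.1). The reason is that, when two witnesses cannot both be typical, the one named first prevails. A conflict therefore compares the depths of two distant nodes of a tree, and such comparisons suffice to check a computation of a counter machine.

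We then ask whether the skeptical treatment of competing assignments is to blame. In $\mathcal{ALC}$ it is not: undecidability persists for a fixed Horn TBox and ABoxes on which every round has a single minimal assignment (Theorem 5.1). Finally, we show that the iterated closure becomes decidable for $\mathcal{EL}^\bot$ knowledge bases and queries without competing assignments, and for $\mathcal{ALC}$ when only one existential restriction calls for witnesses (Theorems 6.1 and 6.2).

## 2 The operator T and Rational Closure Over the ABox

We recall the setting of [1]. A knowledge base is a pair $K=(\mathrm{TBox},\mathcal A)$. The TBox is a finite set of *strict inclusions* $C\sqsubseteq D$ and *$\mathbf T$-inclusions* $\mathbf T(C)\sqsubseteq D$. The ABox $\mathcal A$ is a finite set of assertions $C(a)$ and $R(a,b)$. Here $C$ and $D$ are $\mathcal{ALC}$ concepts, so we do not allow $\mathbf T$ in assertions. $\mathcal{EL}^\bot$ concepts use only concept names, $\top$, $\bot$, $\sqcap$ and $\exists$.

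A rational model is an $\mathcal{ALC}$ interpretation whose elements carry natural numbers as ranks, and $\mathbf T(C)$ denotes the instances of $C$ of least rank.

**Definition 2.1 (Rank of a concept).** A concept $C$ is *exceptional* for a set of inclusions if all its rational models satisfy $\mathbf T(\top)\sqsubseteq\neg C$. Let $\mathcal E_0$ be the TBox. Let $\mathcal E_{i+1}$ consist of the strict inclusions and of those $\mathbf T(C)\sqsubseteq D$ in $\mathcal E_i$ whose antecedent $C$ is exceptional for $\mathcal E_i$. Then $\mathit{rank}(C)$ is the least $i$ such that $C$ is not exceptional for $\mathcal E_i$, and $\infty$ if there is none.

We write $\mathcal A\models C(a)$ for classical consequence from $\mathcal A$, the strict inclusions, and the inclusions $C'\sqsubseteq\bot$ for the antecedents $C'$ of infinite rank. Consistency is understood in the same way, and we consider only consistent knowledge bases. The unique name assumption does not affect these notions in $\mathcal{ALC}$.

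**Definition 2.2 (Rational closure of the ABox).** Let $r$ be the least natural number exceeding all finite ranks of antecedents. A *rank assignment* $k$ maps the individuals of $\mathcal A$ to $\{0,\dots,r\}$. Put
$$\mu^k=\{(\neg C\sqcup D)(b)\;:\;\mathbf T(C)\sqsubseteq D\in\mathrm{TBox},\ k(b)\le \mathit{rank}(C)\}.$$
The assignment $k$ is *consistent* if $\mathcal A\cup\mu^k$ is. It is *minimal* if it is pointwise minimal among the consistent assignments. The rational closure $\overline{\mathcal A}$ is the set of assertions $C(a)$, with $a$ in $\mathcal A$, such that $\mathcal A\cup\mu^k\models C(a)$ for all minimal $k$.

The constant assignment $r$ is consistent, so minimal assignments exist. Note also that $\mu^{\min(k,k')}=\mu^k\cup\mu^{k'}$.

Our wording differs from [1] in two points. First, we impose the strict inclusions on the whole domain, as the models of [1] do. Second, [1] also instantiates *derived* inclusions $\mathbf T(C)\sqsubseteq D$, namely those with $\mathit{rank}(C)<\mathit{rank}(C\sqcap\neg D)$ or $\mathit{rank}(C)=\infty$. These add nothing for the TBoxes in our lower bounds.

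Call a TBox *simple* if its only $\mathbf T$-inclusion is $\mathbf T(\top)\sqsubseteq N$, where the concept name $N$ is satisfiable with respect to the strict inclusions.

**Proposition 2.3.** *For a simple TBox we have $r=1$, and $\mu^k$ is equivalent to $\{N(b):k(b)=0\}$, whether or not derived inclusions are instantiated.*

**Proof.** Any model of the strict inclusions in which $N$ is nonempty becomes a model of the TBox if we give rank 0 to the instances of $N$ and rank 1 to the other elements. Hence $\mathit{rank}(C)=0$ iff $C\sqcap N$ is satisfiable. In particular $\mathit{rank}(\top)=0$, so $\mathcal E_1$ contains only strict inclusions, and all other satisfiable concepts have rank 1.

For a derived inclusion $\mathbf T(C)\sqsubseteq D$ there are thus two cases. If $C\sqcap\neg D$ is unsatisfiable, its instances are valid. Otherwise $\mathit{rank}(C)=0$ and $C\sqcap\neg D\sqcap N$ is unsatisfiable. The inclusion is then instantiated only when $k(b)=0$, and its instance follows from $N(b)$. ∎

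For simple TBoxes we identify $\mu^k$ with this set of assertions.

## 3 Rational Closure Over Witnesses

In this section we say what it means for a closure to be insensitive to the naming of witnesses, and we construct the least such closure.

**Definition 3.1 (Naming).** Let $W(K)$ be the set of existential restrictions occurring in the negation normal forms of the concepts in $\mathcal A$ and of the concepts $\neg C\sqcup D$, for $C\sqsubseteq D$ or $\mathbf T(C)\sqsubseteq D$ in the TBox.

An individual $b$ has a *recorded witness* for $\exists R.C$ if $R(b,b')$ and $C(b')$ belong to $\mathcal A$ for some $b'$. The ABox $\mathcal A^+$ is obtained by adding these two assertions, with a fresh $b'$ each time, for all $b$ in $\mathcal A$ and $\exists R.C\in W(K)$ such that $\mathcal A\models(\exists R.C)(b)$ and $b$ has no recorded witness for $\exists R.C$.

The ABox $\mathcal A$ is *settled* if $\mu^k\subseteq\mathcal A$ for some minimal $k$.

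Thus $W(K)$ contains the restrictions for which a tableau would create successors. It does not change when we pass to $\mathcal A\cup\mu^k$ or to $\mathcal A^+$. Moreover $\mathcal A^+$ is consistent, since the fresh names can be interpreted by suitable successors.

**Lemma 3.2.** *Let $k$ be minimal for $\mathcal A$, and let $\mathcal B=\mathcal A\cup\mu^k$.*

1. *The only minimal assignment for $\mathcal B$ is $k$. In particular $\mathcal B$ is settled.*
2. *The minimal assignments for $\mathcal B^+$ are the minimal ones among the consistent extensions of $k$.*

**Proof.** Let $k'$ be consistent for an ABox containing $\mathcal B$. On the individuals of $\mathcal A$, the assignment $\min(k,k')$ is consistent for $\mathcal A$. So $k\le k'$ there, by minimality of $k$. Lowering $k'$ to $k$ on these individuals preserves consistency, because $\mu^k\subseteq\mathcal B$. Both claims follow. ∎

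A *closure operator* $\mathrm{cl}$ associates with each knowledge base a set of concept assertions about its individuals. We write $\mathrm{cl}(\mathcal A)$ and leave the TBox implicit.

**Definition 3.3 (Postulates).** For all $C$ and all $a$ in $\mathcal A$:

- **Classicality.** If $\mathcal A\models C(a)$, then $C(a)\in\mathrm{cl}(\mathcal A)$. If $\mathcal A\models\neg C(a)$, then $C(a)\notin\mathrm{cl}(\mathcal A)$.
- **Cases.** $C(a)\in\mathrm{cl}(\mathcal A)$ iff $C(a)\in\mathrm{cl}(\mathcal A\cup\mu^k)$ for all minimal $k$.
- **Naming.** If $\mathcal A$ is settled, then $C(a)\in\mathrm{cl}(\mathcal A)$ iff $C(a)\in\mathrm{cl}(\mathcal A^+)$.

**Single Case** is the restriction of Cases to ABoxes having exactly one minimal assignment.

By Lemma 3.2, the rational closure of the ABox satisfies Classicality and Cases, and it is clearly the least operator that does. It does not satisfy Naming.

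**Example 3.4.** Take the inclusion $\mathbf T(\mathit{Bird})\sqsubseteq\mathit{Fly}$ and the settled ABox
$$\mathcal A=\{(\exists\mathit{owns}.\mathit{Bird})(\mathit{ann}),\ (\neg\mathit{Bird}\sqcup\mathit{Fly})(\mathit{ann})\}.$$
In $\mathcal A^+$ the bird has a name and receives rank 0. So $(\exists\mathit{owns}.\mathit{Fly})(\mathit{ann})$ belongs to $\overline{\mathcal A^+}$, but not to $\overline{\mathcal A}$.

**Example 3.5.** Naming must be confined to settled ABoxes, for otherwise the postulates are contradictory. Take $\mathbf T(\top)\sqsubseteq N$ and $N\sqcap\exists R.N\sqsubseteq\bot$, with $\mathcal A=\{(\exists R.\top)(a)\}$. Classicality and Cases give $N(a)\in\mathrm{cl}(\mathcal A)$. For $\mathcal A^+$, one minimal assignment gives rank 0 to the witness and thereby entails $\neg N(a)$. Hence $N(a)\notin\mathrm{cl}(\mathcal A^+)$.

**Definition 3.6 (Iterated rational closure).** A *run* starts from $\mathcal A_0=\mathcal A$. In *round* $d=0,1,\dots$ it chooses a minimal assignment $k_d$ for $\mathcal A_d$ and sets
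$$\mathcal B_d=\mathcal A_d\cup\mu^{k_d},\qquad \mathcal A_{d+1}=\mathcal B_d^+ .$$
Let $\overline{\mathcal A}^{\,d}$ be the set of assertions $C(a)$, with $a$ in $\mathcal A$, such that $\mathcal B_d\models C(a)$ in every run. The *iterated closure* is $\overline{\mathcal A}^{\,\omega}=\bigcup_d\overline{\mathcal A}^{\,d}$.

An individual is *born* in round $d$ if it first occurs in $\mathcal A_d$. By Lemma 3.2 it keeps forever the rank it receives in that round. We have $\overline{\mathcal A}=\overline{\mathcal A}^{\,0}\subseteq\overline{\mathcal A}^{\,1}\subseteq\cdots$. Each round offers finitely many choices, so by König's lemma $C(a)\in\overline{\mathcal A}^{\,\omega}$ iff every run has a round $d$ with $\mathcal B_d\models C(a)$.

The upper bound of [1] survives any fixed number of rounds.

**Proposition 3.7.** *For fixed $d$, membership in $\overline{\mathcal A}^{\,d}$ is in ExpTime. Membership in $\overline{\mathcal A}^{\,\omega}$ is recursively enumerable.*

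**Proof.** A round multiplies the number of individuals by at most $|W(K)|+1$. For fixed $d$ all ABoxes thus have polynomial size, and exponentially many $\mathcal{ALC}$ entailment tests suffice to inspect all choices of $k_0,\dots,k_d$. The procedure is uniform in $d$, which gives the second claim. ∎

**Theorem 3.8.** *The iterated closure satisfies Classicality, Cases and Naming. Moreover, for every operator $\mathrm{cl}$ satisfying them:*

1. *$\overline{\mathcal A}^{\,\omega}\subseteq\mathrm{cl}(\mathcal A)$;*
2. *if $\mathcal B_d\models\neg C(a)$ in some round of some run, then $C(a)\notin\mathrm{cl}(\mathcal A)$.*

*If $K$ has exactly one run, then Single Case can replace Cases in the hypothesis of 1 and 2.*

**Proof.** Classicality holds because runs exist and each $\mathcal B_d$ is a consistent extension of $\mathcal A$. Cases holds because, by Lemma 3.2, the runs of $\mathcal A$ with $k_0=k$ produce the same sequences $(\mathcal B_d)$ as the runs of $\mathcal A\cup\mu^k$. If $\mathcal A$ is settled, its runs have $\mathcal B_0=\mathcal A$ and continue as the runs of $\mathcal A^+$. This gives Naming.

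Now let $\mathrm{cl}$ satisfy the postulates. Applying Cases and Naming alternately, we obtain for every $d$:
$$C(a)\in\mathrm{cl}(\mathcal A)\quad\text{iff}\quad C(a)\in\mathrm{cl}(\mathcal B_d)\text{ in every run.}$$
Both claims follow by Classicality. When there is only one run, every $\mathcal A_d$ has exactly one minimal assignment, so only Single Case has been used. ∎

## 4 Undecidability in $\mathcal{EL}^\bot$

**Theorem 4.1.** *Let $\mathrm{cl}$ satisfy Classicality, Cases and Naming. It is undecidable whether $F(a)\in\mathrm{cl}(\mathcal A)$, where $F$ is a concept name and $K$ is an $\mathcal{EL}^\bot$ knowledge base with a simple TBox, one role, one assertion and $|W(K)|=2$. For the iterated closure this problem is $\Sigma^0_1$-complete.*

We use deterministic two-counter machines with initial state $q_0$ and halting states $\mathsf{acc}$ and $\mathsf{rej}$. The *mode* of a configuration $(q,n_1,n_2)$ is $m=(q,z_1,z_2)$, where $z_c=\min(n_c,1)$. It is *active* if $q$ is not a halting state. An active mode $m$ determines the next state $q_m$ and increments $e_1(m),e_2(m)\in\{-1,0,1\}$, with $e_c(m)\ge0$ if $z_c=0$. On input $n$ the machine starts in $(q_0,n,0)$.

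We fix a machine $M$ such that the set of accepted inputs is $\Sigma^0_1$-complete, and no decidable set contains all accepted inputs and no rejected input. It is obtained by applying Minsky's simulation of Turing machines [15] to the recursively inseparable sets $\{i:\varphi_i(i)=0\}$ and $\{i:\varphi_i(i)=1\}$ [16]. For each input $n$ we build a knowledge base $K_n$.

**The knowledge base.** The ABox is $\{V_0(a)\}$. The TBox contains $\mathbf T(\top)\sqsubseteq N$ and
$$V_b\sqsubseteq\exists R.V_0\sqcap\exists R.V_1\qquad(b=0,1).\tag{1}$$
No other right-hand side will contain an existential restriction. So $|W(K_n)|=2$, and the individuals born in round $d$ can be identified with the binary words of length $d$, with $a=\varepsilon$. For a binary word we define $\langle\varepsilon\rangle C=C$ and $\langle bw\rangle C=\exists R.(V_b\sqcap\langle w\rangle C)$.

The *labels* are the modes of $M$ and two symbols $\mathsf{stop}$ and $\mathsf{pass}$. The *letters* are the labels and the symbols $s,t_1,t_2,x_1,x_2,y_1,y_2,o$. We identify the letters with distinct binary words of a common length $\ell$. Thus a word can be read from the right as a sequence of letters in at most one way. For a label $\lambda$ we write $[\lambda]$ for $\langle\lambda\rangle N$.

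The intention is that the word $s^j$ carries the $j$-th configuration, with counter $c$ stored as the length of a branch in direction $t_c$. Below, $c$ and $i$ range over $\{1,2\}$, $m=(q,z_1,z_2)$ over the active modes, and $\lambda,\lambda'$ over the labels.

For each word $p$ among $y_io,\ x_io,\ x_io^2,\ x_io^3$ we take a concept name $G_{c,p}$. It reports that $N$ holds at position $p$ below the end of the branch:
$$\langle t_c\rangle([\mathsf{stop}]\sqcap\langle p\rangle N)\sqsubseteq G_{c,p},\qquad \langle t_c\rangle([\mathsf{pass}]\sqcap G_{c,p})\sqsubseteq G_{c,p}.\tag{2}$$
With the abbreviations
$$\mathit{Old}_{m,c,i}=[m]\sqcap G_{c,\,x_io^{2+e_c(m)}},\qquad \mathit{New}_{m,c,i}=[m]\sqcap\langle s\rangle G_{c,\,y_io},$$
the conflicts are
$$[\lambda]\sqcap[\lambda']\sqsubseteq\bot\quad(\lambda\ne\lambda'),\tag{3}$$
$$\mathit{Old}_{m,c,i}\sqcap\mathit{New}_{m,c,i}\sqsubseteq\bot.\tag{4}$$

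The name $H$ signals an error or acceptance, and $\mathit{OK}$ certifies a correct rejecting computation. Put $\lambda_0=\mathsf{stop}$ and $\lambda_1=\mathsf{pass}$.
$$\mathit{New}_{m,c,1}\sqsubseteq H,\qquad\mathit{Old}_{m,c,2}\sqsubseteq H,\tag{5}$$
$$[m]\sqcap\langle t_c\rangle[\lambda]\sqsubseteq H\quad(\lambda\neq\lambda_{z_c}),\tag{6}$$
$$[m]\sqcap\langle s\rangle[\lambda]\sqsubseteq H\quad(\lambda\text{ not a mode with state }q_m),\tag{7}$$
$$[m]\sqcap\langle s\rangle H\sqsubseteq H.\tag{8}$$
Writing $\mathit{Good}_{m,c}$ for $\langle t_c\rangle[\lambda_{z_c}]\sqcap\mathit{Old}_{m,c,1}\sqcap\mathit{New}_{m,c,2}$, we add
$$\mathit{Good}_{m,1}\sqcap\mathit{Good}_{m,2}\sqcap\langle s\rangle([\lambda]\sqcap\mathit{OK})\sqsubseteq\mathit{OK}\quad(\lambda\text{ a mode with state }q_m),\tag{9}$$
$$[\lambda]\sqsubseteq H\ \ (\lambda\text{ a mode with state }\mathsf{acc}),\qquad[\lambda]\sqsubseteq\mathit{OK}\ \ (\lambda\text{ a mode with state }\mathsf{rej}).\tag{10}$$

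Only the last inclusions depend on $n$. Let $\iota$ be the partial labelling which gives $\varepsilon$ the mode of $(q_0,n,0)$, gives $\mathsf{pass}$ to $t_1,\dots,t_1^n$, and gives $\mathsf{stop}$ to $t_1^{n+1}$ and $t_2$. Let $\mathit{Init}$ be the conjunction of the concepts $\langle w\rangle[\iota(w)]$ for $w\in\mathrm{dom}\,\iota$.
$$H\sqsubseteq F,\qquad\langle w\rangle[\lambda]\sqsubseteq F\quad(w\in\mathrm{dom}\,\iota,\ \lambda\ne\iota(w)),\tag{11}$$
$$F\sqcap\mathit{OK}\sqcap\mathit{Init}\sqsubseteq\bot.\tag{12}$$
An isolated element satisfying only $N$ is a model of (1)–(12), so the TBox is simple.

**The runs.** Let $X$ be a set of binary words, thought of as the individuals of rank 0. We say that $w$ *has label* $\lambda$ if $w\lambda\in X$. We say that *counter $c$ of $w$ has value $h$* if $wt_c,\dots,wt_c^h$ have label $\mathsf{pass}$ and $wt_c^{h+1}$ has label $\mathsf{stop}$.

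Suppose that $w$ has an active mode $m$ as a label, that counter $c$ of $w$ has value $h$, and that counter $c$ of $ws$ has value $h'$. For $i=1,2$ we then call the pair
$$u_i=w\,t_c^{h+1}x_i\,o^{2+e_c(m)},\qquad v_i=w\,s\,t_c^{h'+1}y_i\,o$$
a *race at $w$*. Counting letters gives
$$|u_i|-|v_i|=\ell\cdot\big(h+e_c(m)-h'\big).\tag{$*$}$$
The race is *supported* by the words of $X$ that provide the labels just mentioned. Each of these is strictly shorter than the longer member of the race.

We call $X$ *free* if no word has two labels and no race has both its members in $X$. Subsets of free sets are free.

Let $I_X$ be the interpretation on $\{0,1\}^*$ in which $R$ is the child relation and $N$ denotes $X$. The name $V_b$ holds at the words ending in $b$, and $V_0$ also holds at $\varepsilon$. The other names have the least extensions satisfying the inclusions without $\bot$. Note that $\langle w\rangle C$ holds at $u$ iff $C$ holds at $uw$.

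**Lemma 4.2.** *Let $X$ be a set of words of length at most $d$. Let $\mathcal B$ consist of the assertions about $R,V_0,V_1$ in $\mathcal A_d$, and of $N(u)$ for $u\in X$. Then $\mathcal B$ is consistent iff $X$ is free. In that case, a disjunction of $\mathcal{EL}^\bot$ concepts is entailed for $a$ iff it holds at $\varepsilon$ in $I_X$.*

**Proof.** The interpretation $I_X$ maps homomorphically into every model of $\mathcal B$: send the named words to their denotations, and use (1) for the others. By (2), $G_{c,p}$ holds at $w$ iff counter $c$ of $w$ has a value $h$ with $wt_c^{h+1}p\in X$. Hence $I_X$ satisfies (3) and (4) iff $X$ is free. It remains to show that for free $X$ it also satisfies (12).

We prove that $\mathit{OK}$ and $H$ are disjoint, by induction on the derivation of $\mathit{OK}$ at a word $w$. If (10) was used, the only label of $w$ is a rejecting mode, and no inclusion for $H$ applies. If (9) was used, the only label of $w$ is $m$. Then (5) does not apply because of (4). Inclusions (6), (7) and (10) do not apply because labels are unique. Inclusion (8) does not apply by the induction hypothesis.

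Finally, where $\mathit{Init}$ holds, uniqueness of labels implies that $F$ can come only from $H$. So (12) holds. ∎

Write $X_{\le d}$ for the words of $X$ of length at most $d$. By Lemmas 3.2 and 4.2, $X$ is the set of individuals of rank 0 in some run iff $X$ is free and, for every $u\notin X$, the set $X_{\le|u|}\cup\{u\}$ is not free. We call such sets *greedy*.

**Lemma 4.3.** *A set $X$ is greedy iff the following conditions hold.*

1. *Every word has exactly one label.*
2. *Every word that does not end in a label and belongs to no race is in $X$.*
3. *Every race has exactly one member in $X$, and this member is not longer than the other.*

*Moreover, under condition 1 no word belongs to two races.*

**Proof.** We begin with the last claim. Read from the right, a member of a race determines $i$, $c$, and whether it has the form $u_i$ or $v_i$. It also determines $w$. For $v_i$, the word $w$ is what precedes the last letter $s$. For $u_i$, it is the first word labelled by a mode that we meet when deleting letters $t_c$ from $wt_c^{h+1}$. Since labels are unique, $w$ and $c$ determine $m$, $h$ and $h'$.

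Let $X$ be greedy, and suppose that $w$ has no label. For any label $\lambda$, the set $X'=X_{\le|w\lambda|}\cup\{w\lambda\}$ is not free. It gives no word two labels, so it contains both members of one of its races. These members end in $o$, and the supporting words are strictly shorter than $w\lambda$. All of them therefore lie in $X$, contradicting freeness. This proves 1.

Next let $u\notin X$ be a word that does not end in a label. Adding $u$ to $X_{\le|u|}$ creates no label but destroys freeness. So $u$ belongs to a race whose other member lies in $X_{\le |u|}$. This proves 2. Together with freeness and the uniqueness of the race, it also proves 3.

Conversely, assume 1–3. Then $X$ is free. A word $w\lambda\notin X$ conflicts with the word providing the label of $w$, which has the same length. Any other word $u\notin X$ belongs to a race whose other member and supporting words lie in $X_{\le|u|}$. So $X$ is greedy. ∎

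**Lemma 4.4.** *If $M$ accepts $n$, then $F$ holds at $\varepsilon$ in $I_X$ for every greedy $X$.*

**Proof.** Say that $w$ *encodes* $(q,n_1,n_2)$ if its label is a mode with state $q$ and its counters have values $n_1$ and $n_2$. Suppose that $F$ fails at $\varepsilon$. Since every word has a label, (11) shows that $\varepsilon$ encodes $(q_0,n,0)$ and lies outside $H$.

Let $w$ lie outside $H$ and encode a non-halting configuration $(q,n_1,n_2)$. By (6), its label $m$ is the mode of this configuration. By (7) and (8), $ws$ is labelled by a mode with state $q_m$ and lies outside $H$.

Fix $c$. By (5), the word $u_2=wt_c^{n_c+1}x_2o^{2+e_c(m)}$ is not in $X$. By Lemma 4.3 it belongs to a race, and as seen in the proof of that lemma this is a race at $w$. So counter $c$ of $ws$ has a value $h'$, and $|v_2|\le|u_2|$. The pair $(u_1,v_1)$ is then a race too. By (5) we have $v_1\notin X$, whence $|u_1|\le|v_1|$. Now $(*)$ gives $h'=n_c+e_c(m)$.

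Thus $ws$ encodes the next configuration. Repeating the argument, we reach a word outside $H$ labelled by an accepting mode, contradicting (10). ∎

**Lemma 4.5.** *If $M$ does not accept $n$, there is a greedy $X$ such that $F$ fails at $\varepsilon$ in $I_X$. If $M$ rejects $n$, then $X$ can be chosen so that, in addition, $\mathit{OK}\sqcap\mathit{Init}$ holds at $\varepsilon$.*

**Proof.** For as long as the computation lasts, label $s^j$ by the mode of the $j$-th configuration and give its counters the correct values. Label all remaining words $\mathsf{pass}$.

The only races are at the words $s^j$ with an active mode, and by $(*)$ the two members of each have equal length. From these races put the members $u_1$ and $v_2$ into $X$. Add the words required by condition 2 of Lemma 4.3. The resulting set is greedy.

None of (5), (6), (7) and the first inclusion of (10) applies anywhere, so $H$ is empty. The labelling extends $\iota$, so $\mathit{Init}$ holds and $F$ fails at $\varepsilon$. If the computation rejects, then $\mathit{OK}$ holds at its last word by (10), and (9) carries it back to $\varepsilon$. ∎

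**Proof of Theorem 4.1.** An $\mathcal{EL}^\bot$ concept holds at $\varepsilon$ in $I_X$ iff it does so in $I_{X_{\le d}}$ for some $d$, since derivations are finite. By Lemmas 4.2, 4.4 and 4.5, it follows that $F(a)$ belongs to the iterated closure of $K_n$ iff $M$ accepts $n$. With Proposition 3.7 this gives $\Sigma^0_1$-completeness.

Now let $\mathrm{cl}$ satisfy the postulates. If $M$ accepts $n$, then $F(a)\in\mathrm{cl}(\mathcal A)$ by Theorem 3.8(1). If $M$ rejects $n$, then some run eventually entails $(\mathit{OK}\sqcap\mathit{Init})(a)$, and hence $\neg F(a)$ by (12). So $F(a)\notin\mathrm{cl}(\mathcal A)$ by Theorem 3.8(2). A decision procedure for $\mathrm{cl}$ would therefore separate the accepted inputs from the rejected ones. ∎

**Corollary 4.6.** *There is a single $\mathcal{EL}^\bot$ knowledge base, with one $\mathbf T$-inclusion and one assertion, whose iterated closure is $\Sigma^0_1$-complete for queries that are disjunctions of $\mathcal{EL}^\bot$ concepts. The number of rounds needed to derive such a query has no computable bound.*

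**Proof.** Delete (11) and (12). The remaining knowledge base does not depend on $n$, and its runs are still described by the greedy sets. For input $n$, ask for the disjunction of the left-hand sides of (11). A computable bound on the number of rounds would make this problem decidable. ∎

## 5 Undecidability Without Competing Assignments

The preceding proof uses competing minimal assignments to guess a computation. One might hope to regain decidability by resolving the competition differently, for instance by ordering the individuals as in [4]. We now show that in $\mathcal{ALC}$ no such choice within the rounds can help.

**Theorem 5.1.** *There is a fixed simple TBox with the following property. For every operator $\mathrm{cl}$ satisfying Classicality, Single Case and Naming, it is undecidable whether $H(a)\in\mathrm{cl}(\mathcal A)$, where $H$ is a concept name and $\mathcal A$ is an ABox of atomic assertions that has exactly one run. For the iterated closure the problem is $\Sigma^0_1$-hard. The strict inclusions of this TBox are in $\mathcal{EL}^\bot$, except that a right-hand side may be a universal restriction on a concept name.*

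**Proof.** We store a counter as the delay between two conclusions. Besides $\mathbf T(\top)\sqsubseteq N$, the TBox uses *delays* $C\rightsquigarrow_hD$. Each delay stands for the inclusions
$$C\sqsubseteq\exists R.L_1,\qquad\exists R.(L_i\sqcap N)\sqsubseteq\exists R.L_{i+1}\ \ (1\le i<h),\qquad\exists R.(L_h\sqcap N)\sqsubseteq D,$$
with its own fresh names $L_1,\dots,L_h$.

Let $M$ be as in Section 4. Let $q$ range over its states, $m=(q,z_1,z_2)$ over its active modes, $c$ over $\{1,2\}$, and $e$ over $\{-1,0,1\}$. We abbreviate
$$\mathit{Won}_{c,z}=\exists R.(Z_{c,z}\sqcap N),\qquad D_m=Q'_q\sqcap\mathit{Won}_{1,z_1}\sqcap\mathit{Won}_{2,z_2}.$$
The strict inclusions are:
$$\mathit{Cell}\sqsubseteq\exists S.\mathit{Cell},\qquad Y\rightsquigarrow_2\forall U.Y,\qquad Y\sqcap\mathit{Cell}\sqsubseteq P_1,\tag{13}$$
$$P_c\sqsubseteq\exists R.Z_{c,0},\qquad Q_q\rightsquigarrow_1\exists R.Z_{1,1}\sqcap\exists R.Z_{2,1},\qquad\mathit{Won}_{c,0}\sqcap\mathit{Won}_{c,1}\sqsubseteq\bot,\tag{14}$$
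$$Q_q\rightsquigarrow_4Q'_q,\qquad P_c\rightsquigarrow_{4+2e}P_{c,e},\tag{15}$$
$$D_m\sqsubseteq\forall S.Q_{q_m},\qquad D_m\sqcap P_{c,e_c(m)}\sqsubseteq\forall S.P_c,\tag{16}$$
$$Q_{\mathsf{acc}}\sqsubseteq H,\quad\exists S.H\sqsubseteq H,\quad Q_{\mathsf{rej}}\sqsubseteq\mathit{OK},\quad\exists S.\mathit{OK}\sqsubseteq\mathit{OK},\quad H\sqcap\mathit{OK}\sqsubseteq\bot.\tag{17}$$
As before, an isolated element satisfying only $N$ shows that the TBox is simple. For input $n$, the ABox consists of
$$Y(a_0),\quad U(a_i,a_{i+1})\ \ (0\le i<n),\quad\mathit{Cell}(a_n),\quad Q_{q_0}(a_n),\quad P_2(a_n).$$

*Consistent assignments.* Take an ABox $\mathcal A_d\cup\mu^k$ arising in a run. Close it under the inclusions without $\bot$, adding missing witnesses as unnamed elements. The result maps homomorphically into every model, and it is itself a model unless it violates one of the inclusions with $\bot$.

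In this interpretation $N$ holds only where it is asserted, because no strict inclusion derives it. The instances of $\mathit{Cell}$ form one $S$-chain $b_0=a_n,b_1,b_2,\dots$, where $b_j$ is born in round $j$. An $R$-successor satisfies only its own name $L_i$ or $Z_{c,z}$ and possibly $N$, so no inclusion applies to it.

Call the witnesses of $\exists R.Z_{c,0}$ and $\exists R.Z_{c,1}$ at the same cell *rivals*. Suppose that no two rivals both satisfy $N$. By induction along the chain, each cell then satisfies at most one $Q_q$, and hence at most one $D_m$. A cell with a halting state, or with no state, passes on no state. So $H$ and $\mathit{OK}$ are not both derived.

Thus the only possible inconsistency is that two rivals both have rank 0. In every run, an individual therefore receives rank 0 unless it has a rival born no later than itself. Of two rivals born in different rounds, the later receives rank 1.

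Say that $C(b)$ *holds from round $d$* if $d$ is least such that $b$ occurs in $\mathcal B_d$ and $\mathcal B_d\models C(b)$. The witnesses used by delays have no rivals. Hence, if $C(b)$ holds from round $d$, the delay $C\rightsquigarrow_hD$ produces $D(b)$ in round $d+h$ and not before.

*Simulation.* We claim that the following holds in every run. If the $j$-th configuration of $M$ is $(q,n_1,n_2)$, then:

- $Q_q(b_j)$ holds from round $4j$, and no other state name ever holds at $b_j$;
- $P_c(b_j)$ holds from round $4j+2n_c$.

For $j=0$ this follows from the ABox and (13), since $Y(a_i)$ holds from round $2i$.

Assume it for $j$. By (14), the witnesses for $Z_{c,0}$ and $Z_{c,1}$ at $b_j$ are born in rounds $4j+2n_c+1$ and $4j+2$ respectively. These rounds differ, and the first is the earlier one iff $n_c=0$. So $\mathit{Won}_{c,z}(b_j)$ is derived by round $4j+2$ for $z=\min(n_c,1)$, and never for the other value of $z$.

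If the mode $m$ of the configuration is active, then by (15) $D_m(b_j)$ holds from round $4j+4$, and no other $D_{m'}(b_j)$ ever holds. By (16), $Q_{q_m}(b_{j+1})$ holds from round $4(j+1)$, and $P_c(b_{j+1})$ holds from round
$$\max\{4j+4,\ 4j+2n_c+4+2e_c(m)\}=4(j+1)+2\big(n_c+e_c(m)\big).$$
This proves the claim. If the configuration is halting, later cells receive neither a state name nor a name $P_c$.

In particular, rivals are never born in the same round, so there is exactly one run. It eventually entails $H(a_n)$ iff $M$ accepts $n$. If $M$ rejects $n$, it eventually entails $\mathit{OK}(a_n)$, and hence $\neg H(a_n)$. We conclude by Theorem 3.8, as in the proof of Theorem 4.1. ∎

## 6 Two Decidable Cases

We first show that, for the iterated closure, Theorem 4.1 needs competing assignments and Theorem 5.1 needs to go beyond $\mathcal{EL}^\bot$.

**Theorem 6.1.** *There is an algorithm that decides whether $C(a)\in\overline{\mathcal A}^{\,\omega}$, given an $\mathcal{EL}^\bot$ concept $C$ and an $\mathcal{EL}^\bot$ knowledge base that has exactly one run.*

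**Proof.** We compute a round after which the answer no longer changes. Let $\mathcal S$ be the set of subconcepts of $K$ and $C$. The *type* $\tau_d(b)$ is the set of $D\in\mathcal S$ with $\mathcal B_d\models D(b)$. Types can only grow with $d$.

By a witness we mean here an individual outside the original ABox. For a witness $u$, let $\beta(u)$ be its round of birth. Let $\mathcal B|u$ be the set of assertions of $\mathcal B$ that mention only $u$ and its descendants.

*Locality.* Let $\mathcal B$ be of the form $\mathcal A_d\cup\mu^k$. Let $\tau$ be the set of concepts in $\mathcal S$ that $\mathcal B|u$ entails for $u$, and let $\mathcal B'$ result from $\mathcal B$ by replacing $\mathcal B|u$ with $\{D(u):D\in\tau\}$. Then $\mathcal B$ is consistent iff both $\mathcal B|u$ and $\mathcal B'$ are. In that case, $\mathcal B|u$ determines the types of $u$ and its descendants, and $\mathcal B'$ determines all other types.

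To see this, note that all axioms and assertions are $\mathcal{EL}^\bot$ facts or implications between $\mathcal{EL}^\bot$ concepts. Consistency and types can therefore be read off the least model, obtained by applying the implications exhaustively. An application at an element inspects only what is reachable from that element, and adds facts only to it and to fresh successors. No edge leaves the subtree of $u$, and the only edge entering it ends in $u$. So the subtree develops independently of the rest, which sees it only through $\tau$.

*Finitely many histories.* The *history* of a witness $u$ is the sequence $(\mathcal B_{\beta(u)+j}|u)_{j\ge0}$, up to renaming. Its *profile* consists of the concept asserted for $u$ at its birth and the set of all types that $u$ ever has. There are at most $\pi=|\mathcal S|\cdot2^{2^{|\mathcal S|}}$ profiles. We claim that witnesses $u$ and $v$ with the same profile have the same history.

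Put $d=\beta(u)+j$ and $d'=\beta(v)+j$, and argue by induction on $j$. The ABoxes $\mathcal A_d|u$ and $\mathcal A_{d'}|v$ agree up to renaming. For $j=0$ this follows from the profile, and otherwise from the induction hypothesis and locality.

Let $k'$ be obtained from $k_d$ by copying onto the subtree of $u$ the ranks that $k_{d'}$ gives to the subtree of $v$. The subtree of $u$ is then consistent and yields the type $\tau=\tau_{d'}(v)$. Since the profiles agree, $u$ has type $\tau$ in some round of the actual run. Hence the rest of $\mathcal B_d$, together with the assertions $D(u)$ for $D\in\tau$, is entailed by an ABox of the run and is consistent. By locality, $k'$ is consistent.

Being the only minimal assignment, $k_d$ is the least consistent one, so $k_d\le k'$. Exchanging $u$ and $v$ gives the opposite inequality on the subtrees. The ranks therefore agree, and the claim follows.

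*Bounding the changes.* Let $J$ contain 0 and every $j>0$ such that some witness changes its type $j$ rounds after its birth. Each history has at most $|\mathcal S|$ changes, so $|J|\le1+\pi|\mathcal S|$.

Suppose that $u$ changes its type in round $d=\beta(u)+j$, with $j>0$. The concept assertions about $u$ itself have been fixed since round $\beta(u)$. By locality, some child $v$ of $u$ is born or changes its type in round $d$, so $d-\beta(v)\in J$. This child was born one round after the corresponding existential restriction entered the type of $u$, so $\beta(v)-1-\beta(u)\in J$.

Thus every positive $j\in J$ has the form $j_1+j_2+1$ with $j_1,j_2\in J$. Listing $J$ in increasing order, we see that all its elements are smaller than $h=2^{\pi|\mathcal S|}$.

The same argument applies to the tuple of types of the $g$ original individuals. Each change of this tuple occurs at most $h$ rounds after an earlier change or after round 0. There are at most $g|\mathcal S|$ changes, so it suffices to compute the run up to round $g|\mathcal S|h$. ∎

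Next we show that the number two in Theorem 4.1 cannot be lowered.

**Theorem 6.2.** *It is decidable whether $C(a)\in\overline{\mathcal A}^{\,\omega}$, given an $\mathcal{ALC}$ concept $C$ and a knowledge base with $|W(K)|\le1$.*

**Proof.** If $W(K)$ is empty, then $\overline{\mathcal A}^{\,\omega}=\overline{\mathcal A}$. So let $W(K)=\{\exists R.E\}$. Call an individual of $\mathcal B_d$ *open* if it has no recorded witness. When an open individual receives a witness, the witness takes its place in the list of open individuals. This list thus has constant length along a run.

Let $\mathcal S$ contain the subconcepts of $K$, of $C$, of $\exists R.E$, and of the concepts used in the sets $\mu^k$. In this proof, the type of an element of a model is the set of concepts in $\mathcal S$ that it satisfies. The *state* of $\mathcal B_d$ is the set of tuples of types that $a$ and the open individuals take in the models of $\mathcal B_d$.

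Say that a satisfiable type $\tau'$ *fits* $\tau$ if:

- $E\in\tau'$;
- $\forall R.D\in\tau$ implies $D\in\tau'$;
- $D\in\tau'$ and $\exists R.D\in\mathcal S$ imply $\exists R.D\in\tau$.

The type of a witness always fits that of its parent. Conversely, adding an $R$-edge from an element to one of fitting type in a disjoint model changes no type.

The state determines which open individuals receive a witness, namely those whose types all contain $\exists R.E$. The tuples for $\mathcal A_{d+1}$ are obtained by replacing their types by fitting ones in all possible ways. An assignment of ranks to the new individuals is consistent iff some of these tuples contain the required concepts, and those tuples form the next state.

By Lemma 3.2, the possible successors of a state can therefore be computed from that state alone. Runs correspond to the infinite paths from the initial states of a computable finite graph. We have $C(a)\notin\overline{\mathcal A}^{\,\omega}$ iff on one of these paths every state contains a tuple in which the type of $a$ omits $C$. This is decidable. ∎

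## 7 Conclusions and Related works

We have shown that the ExpTime construction of [1] can be repeated over any fixed number of rounds of naming, but that no decidable operator satisfies Classicality, Cases and Naming together. A decidable treatment of unnamed individuals must give up one of these postulates already in $\mathcal{EL}^\bot$. In $\mathcal{ALC}$, weakening Cases to Single Case does not suffice. Our results concern the simultaneous naming of witnesses for the restrictions occurring in the knowledge base. We leave open other orders of naming, as well as the exact complexity of the cases in Section 6.

The closest constructions are [1], with its journal version [2], and [4], from which we take the idea of completing an ABox with witnesses. ABox closures and the uniqueness of their extensions are studied in [5]. Later work treats $\mathcal{SHIQ}$ [6], proves $\Pi^p_2$-hardness for minimal entailment in $\mathcal{SROEL}$ [7], and obtains unique extensions and tractability for DL-Lite [8]. We know of no earlier undecidability result for extending the rational closure of the ABox to witnesses.

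Pensel and Turhan [9] identified quantification neglect and gave a decidable remedy for $\mathcal{EL}^\bot$, lifted to $\mathcal{ELI}^\bot$ in [10]. Their typicality models use finitely many representatives of concepts, shared among the elements that need a successor. In our setting each witness has a rank of its own. Bozzato, Eiter and Serafini [14] admit exceptions on Skolem terms in DL-Lite and compute with them under conditions that bound their number.

Baader and Hollunder [11] proved that Reiter's defaults over Skolem terms are undecidable in a DL with feature agreements. Circumscription and minimal-model reasoning become undecidable when roles are fixed or minimised [12, 13]. Those proofs rely on structures that are not trees. Here the witnesses form a tree, roles play no part in the preference, and only the instances of one concept name are maximised.

Some ingredients of our proofs have precedents. The greedy sets of Section 4 are preferred subtheories in Brewka's sense [17], with one stratum for each depth. The power of depth comparisons is familiar from the undecidability of the monadic theory of the binary tree with an equal-level predicate (see [18]). Storing counters in elapsed time is a standard device for timed and hybrid systems [19]. Our contribution is to show that minimising ranks, one round of naming after another, already supplies these comparisons.
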